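\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\allowdisplaybreaks

\begin{document}

\title{Tail asymptotics for the bivariate skew normal with a general skewing distribution: a sharp integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fung and Seneta (2022) showed that the lower tail dependence function $\lambda_L(u)$ of a bivariate skew normal distribution decays like a positive power of $u$, times a power of $-\log u$. We determine how much of this decay survives when the normal cdf in the skewing factor is replaced by an arbitrary symmetric cdf $G$. The density is then $2\phi_2(\mathbf z,R)G(\bs\alpha^\top\mathbf z)$, with $\bs\alpha\ne\mathbf 0$ and correlation parameter $-1<\rho<1$. We prove that $\int_0^{1/2}|\log\lambda_L(u)|\,u^{-1}|\log u|^{-3/2}\,du$ is finite if and only if $G$ has bounded support and the parameters lie in the wedge $\alpha_1\alpha_2<0$, $\alpha_1+\rho\alpha_2\ge0$, $\alpha_2+\rho\alpha_1\ge0$. In the interior of the wedge the test is sharp: a non-decreasing function with values in $(0,1]$ is a lower bound for $\lambda_L(u)$ near $0$, for some $G$ with unbounded support, exactly when its own integral diverges. Outside the wedge a power bound holds uniformly in $G$. In the wedge, $\lambda_L(u)$ is slowly varying if and only if $-t^{-2}\log G(-t)\to\infty$ as $t\to\infty$.
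\end{abstract}

\section{Introduction}

Let $\mathbf Z=(Z_1,Z_2)^\top$ have continuous marginal cdf's $F_1,F_2$ and copula $C$. Dependence between small values of $Z_1$ and $Z_2$ is measured by
\begin{equation*}
\lambda_L(u)=P\bigl(Z_1\le F_1^{-1}(u)\mid Z_2\le F_2^{-1}(u)\bigr)=\frac{C(u,u)}{u}.
\end{equation*}
The vector is tail independent if $\lambda_L(u)\to0$ as $u\to0^+$, and tail dependent if there is a positive limit. When $C(u,u)\sim u^\kappa\mathcal L(u)$ with $\mathcal L$ slowly varying, $\kappa$ is the tail order of Hua and Joe (2011).

This note is concerned with the densities
\begin{equation}\label{density}
f(\mathbf z)=2\phi_2(\mathbf z,R)\,G(\bs\alpha^\top\mathbf z),\qquad \bs\alpha=(\alpha_1,\alpha_2)^\top\ne\mathbf 0,
\end{equation}
which go back to Azzalini (1985) and Azzalini and Capitanio (1999). Here $\phi_2(\cdot,R)$ is the standard bivariate normal density with correlation $-1<\rho<1$, and $G$ is the cdf of any distribution symmetric about $0$. Taking for $G$ the standard normal cdf $\Phi$ gives the skew normal of Azzalini and Dalla Valle (1996).

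The skew normal is tail independent; see Lysenko et al.\ (2009), Bortot (2010) and Padoan (2011). The rate of decay was found by Fung and Seneta (2016) for $\alpha_1=\alpha_2$. It was studied for unequal skewness by Beranger et al.\ (2017), and for the extended skew normal by Beranger et al.\ (2019), under sign restrictions on $\rho$. For general parameters, Theorem 3 of Fung and Seneta (2022) gives the following.

\begin{thmx}\label{thmA}
If $G=\Phi$, there are constants $\theta>0$, $\tau_1>0$ and $\tau_2$, depending on $(\bs\alpha,\rho)$, such that $\lambda_L(u)\sim\tau_1u^\theta(-\log u)^{\tau_2}$ as $u\to0^+$.
\end{thmx}

Since $f\le2\phi_2$ for every $G$, one might expect the power decay in Theorem \ref{thmA} to come from the normal factor alone. We shall see that this is so except in the \emph{wedge}
\begin{equation*}
\W=\{(\bs\alpha,\rho):\ \alpha_1\alpha_2<0,\ \ \alpha_1+\rho\alpha_2\ge0,\ \ \alpha_2+\rho\alpha_1\ge0\}.
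\end{equation*}
Its interior $\W^\circ$, where all three inequalities are strict, contains points with any given $0<\rho<1$. An example is $\rho=1/2$, $\bs\alpha=(-1,4)^\top$. In the notation of Fung and Seneta (2022), $\W^\circ$ is the part of the case $\lambda_1,\lambda_2>0$ in which $\alpha_1$ and $\alpha_2$ have opposite signs, so it does not arise under equal skewness.

In the wedge, power decay is replaced by an integral test. For $\omega:(0,1)\to[0,1]$ put
\begin{equation*}
I(\omega)=\int_0^{1/2}\frac{-\log\omega(u)}{u\,(-\log u)^{3/2}}\,du .
\end{equation*}
Our main result, Theorem \ref{main}, shows that $I(\lambda_L)<\infty$ if and only if $(\bs\alpha,\rho)\in\W$ and $G$ has bounded support. This is a lower bound on the speed of decay, valid for all parameters and every $G$ with unbounded support. Section \ref{sharp} shows by construction that in $\W^\circ$ it cannot be improved. For instance, given $(\bs\alpha,\rho)\in\W^\circ$, there is a $G$ with unbounded support such that
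\begin{equation}\label{threshold}
\lambda_L(u)\ge\exp\left\{-\frac{\sqrt{-\log u}}{(\log(-\log u))^{p}}\right\}\quad\text{for all small }u
\end{equation}
if and only if $p\le1$. In $\W^\circ$ even tail independence can fail for a positive, smooth, log-concave density \eqref{density}, because $\lambda_L(u)$ need not converge. We also show that, in $\W$, the cdf $\Phi$ lies at the edge of the class for which Theorem \ref{thmA} can hold: if the tails of $G$ are lighter than those of every normal distribution, the tail order is $1$.

The closest earlier work on general skewing factors is Lysenko et al.\ (2009), who give sufficient conditions for tail independence. Balkema and Nolde (2010, 2012) and Lee and Wadsworth (2026) give geometric criteria for light-tailed densities. In the boundary case, which corresponds to tail order $1$, these need further assumptions on the form of the density. In $\W$, the vector $\mathbf Z$ is, up to scaling, a random location construction in the sense of Engelke et al.\ (2019). They treat such constructions for particular classes of tails, and find examples which have tail order $1$ and are tail independent. We impose no regularity on $G$, and we have not found an integral test for $\lambda_L(u)$ in this literature.

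\section{Evaluation}

Rescaling the argument of $G$, we may and shall assume that $\bs\alpha^\top R\bs\alpha=1$. The letters $K$ and $\eps$ denote positive constants which depend only on $(\bs\alpha,\rho)$ and may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $G$.

Write $\phi=\Phi'$, $\Pb=1-\Phi$ and $r=\phi/\Pb$. The function $r$ is increasing, and $y<r(y)\le y+1$ for $y\ge0$. Its monotonicity gives
\begin{equation}\label{tangent}
e^{-v\,r(y+v)}\le\frac{\Pb(y+v)}{\Pb(y)}\le e^{-v\,r(y)}\qquad\text{for all real }y,v.
\end{equation}
Throughout we use the variables
\begin{equation*}
u=\Pb(x),\qquad h(x)=-\log\lambda_L(u),\qquad\text{so that } x\sim\sqrt{-2\log u}.
\end{equation*}

We start from the canonical form of Azzalini and Capitanio (1999). Put $\delta_i=\alpha_i+\rho\alpha_{3-i}$, $s_1=\alpha_2\sqrt{1-\rho^2}$, $s_2=-\alpha_1\sqrt{1-\rho^2}$, and
\begin{equation*}
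T=-\bs\alpha^\top\mathbf Z,\qquad N=\frac{\delta_1Z_2-\delta_2Z_1}{\sqrt{1-\rho^2}}.
\end{equation*}
Under $\phi_2(\cdot,R)$ these two linear forms are independent and standard normal. Under \eqref{density} they are therefore still independent, $N$ is standard normal, and $T$ has density $2\phi(t)G(-t)$. Moreover
\begin{equation*}
-Z_i=\delta_iT+s_iN,\qquad \delta_i^2+s_i^2=1,\qquad \delta_1\delta_2+s_1s_2=\rho .
\end{equation*}
By the symmetry of $G$, $|T|$ is distributed as $|N|$. So $P(|T|\le1)>2/3$, and \eqref{tangent} gives
\begin{equation}\label{twothirds}
P(|T|\le1)\,\Pb(x-1)>u\qquad\text{for }x\ge2.
\end{equation}

The parameters outside the wedge are settled by the following lemma, proved in Appendix \ref{appA}.

\begin{Lemma}\label{outside}
If $(\bs\alpha,\rho)\notin\W$, there are $\theta>0$ and $u_0>0$ such that $\lambda_L(u)\le u^\theta$ for all $u\le u_0$ and every $G$.
\end{Lemma}

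Now let $(\bs\alpha,\rho)\in\W$. Interchanging subscripts if necessary, take $\alpha_1<0<\alpha_2$. Then $s_1,s_2>0$, and the numbers $c_i=\delta_i/s_i$ satisfy
\begin{equation*}
c_1\ge0,\qquad c_2-c_1=\frac1{|\alpha_1\alpha_2|\sqrt{1-\rho^2}}>0,
\end{equation*}
with $c_1>0$ exactly in $\W^\circ$. The variables $-Z_i/s_i$ are two members of the family
\begin{equation*}
Y_c=N+cT,\qquad 0\le c\le c_2 .
\end{equation*}
Define $Q_c=Q_c(x)$ by $P(Y_c>Q_c)=u$, and put $H_c=\{Y_c>Q_c\}$. Then
\begin{equation*}
C(u,u)=P(H_{c_1}\cap H_{c_2})>0.
\end{equation*}

The proof of Theorem \ref{thmA} rests on an expansion of the marginal quantiles, and no such expansion is available for general $G$. We work with the derivative $Q_c'=dQ_c/dx$ and the conditional means
\begin{equation*}
\nu_c=E(N\mid H_c),\qquad \mu_c=E(T\mid H_c),\qquad S_c=E(Y_c\mid H_c)=\nu_c+c\mu_c .
\end{equation*}
Set $x_0=2c_2+4$ and $\eps_0=1/(2+2c_2^2)$.

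\begin{Lemma}\label{basic}
Let $(\bs\alpha,\rho)\in\W$, $x\ge x_0$ and $0\le c\le c_2$.
\begin{enumerate}
\item[(a)] $\eps_0x\le\nu_c\le r(x)$ and $Q_c'(x)=r(x)/\nu_c\ge1$.
\item[(b)] $P(Y_c>Q_c+y)\le ue^{-\eps_0xy}$ for $y\ge0$, and $0\le S_c-Q_c\le1/(\eps_0x)$.
\item[(c)] $0\le Q_c(x_0)\le K$ and $Q_c(x)\ge x-x_0$.
\item[(d)] $S_c$ is convex in $c$, and for $c<c'\le c_2$,
\begin{equation*}
(c'-c)\mu_c\le S_{c'}-S_c\le(c'-c)\mu_{c'},\qquad 0\le\nu_c-\nu_{c'}\le c'(\mu_{c'}-\mu_c).
\end{equation*}
\end{enumerate}
\end{Lemma}

The proof is also in Appendix \ref{appA}. Part (a) uses Stein's identity for the normal distribution. Part (d) is the familiar convexity of expected shortfall, with its gradient; see Acerbi and Tasche (2002) and Tasche (2002).

The next theorem is the basis of our approach. It compares $h(x)/x^2$ with the speed at which two of the quantiles $Q_c(x)$ move apart. From now on
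\begin{equation*}
a=\frac{2c_1+c_2}{3},\qquad b=\frac{c_1+2c_2}{3}.
\end{equation*}

\begin{Theorem}\label{pointwise}
Let $(\bs\alpha,\rho)\in\W$. For every $G$ and all $x\ge x_0$,
\begin{align}
\eps x(\mu_b-\mu_a)-1&\le h(x)\le 1+Kx(\mu_{c_2}-\mu_{c_1}),\label{means}\\
\eps x^2(Q_b'-Q_a')-1&\le h(x)\le 1+Kx^2(Q_{c_2}'-Q_{c_1}').\label{speeds}
\end{align}
\end{Theorem}

We postpone the proof to Appendix \ref{appB}.

\section{Preliminary Lemmas}

Integrating \eqref{speeds} leads to the displacement $Q_c(x)-x$. To express this in terms of $G$, put
\begin{equation*}
M(x)=\sup\{t\in[0,x]:\ G(-t)\ge e^{-xt}\},\qquad t_G=\sup\{t:\ G(-t)>0\},
\end{equation*}
with $\sup\emptyset=0$. Thus $G$ has bounded support exactly when $t_G<\infty$. We call $G$ \emph{lighter than normal} if
\begin{equation*}
-t^{-2}\log G(-t)\to\infty\quad\text{as }t\to\infty.
\end{equation*}
This includes every $G$ with bounded support. The two lemmas below are proved in Appendix \ref{appC}.

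\begin{Lemma}\label{Mlemma}
The function $M$ is non-decreasing and $M(x)\to t_G$ as $x\to\infty$. We have $M(x)=o(x)$ if and only if $G$ is lighter than normal. If $\liminf M(x)/x>0$, then $-\log G(-t)=O(t^2)$ as $t\to\infty$.
\end{Lemma}

\begin{Lemma}\label{displacement}
Let $(\bs\alpha,\rho)\in\W$ and $x\ge x_0$. For every $G$,
\begin{equation*}
Q_c(x)-x\le c\,M(Kx)+1\quad(0\le c\le c_2),\qquad Q_b(x)-x\ge\eps M(\eps x)-K .
\end{equation*}
\end{Lemma}

\section{The Main Result and Two Applications}

\begin{Theorem}\label{main}
Let $\mathbf Z$ have density \eqref{density}, where $G$ is any symmetric cdf.
\begin{enumerate}
\item[(a)] If $(\bs\alpha,\rho)\in\W$, then for all $X\ge x_0$,
\begin{equation*}
\eps M(\eps X)-K\le\int_{x_0}^X\frac{h(x)}{x^2}\,dx\le KM(KX)+K .
\end{equation*}
\item[(b)] $I(\lambda_L)<\infty$ if and only if $(\bs\alpha,\rho)\in\W$ and $G$ has bounded support.
\end{enumerate}
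\end{Theorem}

\begin{proof}
(a) Call the integral $J(X)$. Integrate the upper bound in \eqref{speeds}, using $Q_{c_1}'\ge1$ and $Q_{c_2}(x_0)\ge0$. This gives $J(X)\le K(Q_{c_2}(X)-X+x_0)+1$, and Lemma \ref{displacement} yields the upper estimate.

The lower bound in \eqref{speeds} and Lemma \ref{basic}(c) give $J(X)\ge\eps(Q_b(X)-Q_a(X))-K$. By convexity, $S_b-S_a\ge(1-a/b)(S_b-S_0)$. Since $Q_0(X)=X$, Lemma \ref{basic}(b) turns this into
\begin{equation*}
Q_b(X)-Q_a(X)\ge(1-a/b)(Q_b(X)-X)-K,
\end{equation*}
and Lemma \ref{displacement} applies again.

(b) Outside $\W$ the integral diverges, by Lemma \ref{outside}. In $\W$, the function $\lambda_L$ is positive and continuous, and
\begin{equation}\label{change}
\frac{1}{u(-\log u)^{3/2}}\left|\frac{du}{dx}\right|=\frac{r(x)}{(-\log\Pb(x))^{3/2}}\sim\frac{2^{3/2}}{x^2}.
\end{equation}
So $I(\lambda_L)<\infty$ if and only if $J$ is bounded. By (a) and Lemma \ref{Mlemma}, this is equivalent to $t_G<\infty$.
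\end{proof}

The first application shows where Theorem \ref{thmA} breaks down.

\begin{Corollary}\label{slow}
Let $(\bs\alpha,\rho)\in\W$. Then $\lambda_L(u)$ is slowly varying as $u\to0^+$, that is, the tail order is $1$, if and only if $G$ is lighter than normal. If $\lambda_L(u)=O(u^\theta)$ for some $\theta>0$, then $-\log G(-t)=O(t^2)$.
\end{Corollary}

\begin{proof}
Slow variation implies $h(x)=o(x^2)$, and hence $M(x)=o(x)$ by Theorem \ref{main}(a). Similarly, a power bound implies $\liminf M(x)/x>0$. In view of Lemma \ref{Mlemma}, it remains to prove slow variation when $G$ is lighter than normal.

For any event $B$ of positive probability and any $\eta>0$,
\begin{equation*}
E(T\mid B)\le\eta x+\frac{E(T-\eta x)_+}{P(B)}\le\eta x+\frac{G(-\eta x)}{P(B)}.
\end{equation*}
Hence $E(T\mid B)\le o(x)$ whenever $-\log P(B)=O(x^2)$. If also $B\subseteq H_{c_2}$, then
\begin{equation}\label{Nlarge}
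E(N\mid B)\ge Q_{c_2}-c_2E(T\mid B)\ge x-o(x).
\end{equation}
Take $B=H_{c_2}$. Since $\nu_{c_2}\le\nu_{c_1}\le r(x)$, we get $Q_{c_i}'\to1$ for $i=1,2$. By \eqref{speeds}, $h(x)=o(x^2)$.

Consequently $A=H_{c_1}\cap H_{c_2}$ has probability $\Pb(\tilde x)$ with $\tilde x\sim x$. Among events of this probability, $\{N>\tilde x\}$ maximises the conditional mean of $N$. So $E(N\mid A)\le r(\tilde x)$, and with \eqref{Nlarge} we obtain $E(N\mid A)\sim x$.

Let $V=\max_i(Q_{c_i}(x)-c_iT)$, so that $P(A)=E\Pb(V)$ and $E(N;A)=E\phi(V)$. As a function of $x$, $V$ is Lipschitz with a non-random constant. Since $T$ has a density, $V$ is almost surely differentiable at each given $x$, with derivative $Q_{c_1}'$ or $Q_{c_2}'$. Therefore
\begin{equation*}
-\frac{d}{dx}\log P(A)=(1+o(1))E(N\mid A)\sim x\sim-\frac{d}{dx}\log u .
\end{equation*}
Thus $d\log\lambda_L(u)/d\log u\to0$, which implies slow variation.
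\end{proof}

The second application identifies all cases in which $\lambda_L(u)$ stays away from zero. Its proof is in Appendix \ref{appD}.

\begin{Corollary}\label{dependence}
We have $\liminf_{u\to0^+}\lambda_L(u)>0$ if and only if $(\bs\alpha,\rho)\in\W^\circ$, $t_G<\infty$, and
\begin{equation}\label{doubling}
G(2w-t_G)=O\bigl(G(w-t_G)\bigr)\quad\text{as }w\to0^+.
\end{equation}
\end{Corollary}

The uniform distribution satisfies \eqref{doubling}, for example. No $G$ with unbounded support gives tail dependence.

\section{Asymptotic form for tails of Weibull type}

When $\log G(-t)$ behaves like a power of $t$, as it does for the exponential power distributions, the slowly varying function in Corollary \ref{slow} can be found on the logarithmic scale.

\begin{Theorem}\label{weibull}
Let $(\bs\alpha,\rho)\in\W$, and suppose that $-\log G(-t)\sim(t/\sigma)^p/p$ as $t\to\infty$, where $p>2$ and $\sigma>0$. Put
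\begin{equation*}
q=\frac{p}{p-1},\qquad t_*=\frac{c_2^q-c_1^q}{q(c_2-c_1)},\qquad \Gamma=\frac{t_*^p}{p}+\frac{c_1^q}{q}-c_1t_* .
\end{equation*}
Then $\Gamma>0$ and $-\log\lambda_L(u)\sim\Gamma\sigma^q(-2\log u)^{q/2}$ as $u\to0^+$.
\end{Theorem}

The proof, by Laplace's method, is in Appendix \ref{appE}. As $p$ increases from $2$ to $\infty$, the exponent $q/2$ falls from the value $1$ of Theorem \ref{thmA} towards the critical value $1/2$ of Theorem \ref{main}.

\section{Sharpness. Theorem 4}\label{sharp}

We now construct a $G$ with a prescribed rate of decay. Let $\psi:[1,\infty)\to[1,\infty)$ be smooth (that is, $C^\infty$), equal to $1$ on $[1,2]$, and such that $\psi(y)=o(y^2)$. For $y\ge1$ define
\begin{equation}\label{construction}
\xi(y)=\int_1^y\frac{\psi(v)}{v^2}\,dv,\qquad
G(-\xi(y))=1-G(\xi(y))=\frac12\exp\left\{-\int_1^y\frac{\psi(v)}{v}\,dv\right\}.
\end{equation}
The right-hand side tends to $0$, so this determines a continuous symmetric cdf, with
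\begin{equation}\label{support}
t_G=\int_1^\infty\frac{\psi(v)}{v^2}\,dv .
\end{equation}
Differentiation gives
\begin{equation*}
G'(\pm\xi(y))=y\,G(-\xi(y)),\qquad (\log G')'(\xi(y))=-y\left(1-\frac1{\psi(y)}\right).
\end{equation*}
Hence $G'$ equals $1/2$ near $0$, is smooth and positive on $(-t_G,t_G)$, and is non-increasing in $|t|$. It is log-concave if $\psi$ is non-decreasing.

The hazard rate $\zeta(t)=G'(t)/G(-t)$ satisfies $\zeta(\xi(y))=y$. For $t\le0$ its numerator is non-decreasing and its denominator is non-increasing. So $\zeta$ is non-decreasing on $(-\infty,t_G)$. It follows that $G$, and with it the density \eqref{density}, is log-concave for every such $\psi$.

\begin{Theorem}\label{rates}
Let $(\bs\alpha,\rho)\in\W^\circ$, let $G$ be given by \eqref{construction}, and put $\Delta_x=[c_1x/2,\,2c_2x]$. For all sufficiently large $x$,
\begin{equation*}
\eps\min_{\Delta_x}\psi-K\le h(x)\le K\max_{\Delta_x}\psi ,
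\end{equation*}
where $\eps$ and $K$ do not depend on $\psi$.
\end{Theorem}

The proof is in Appendix \ref{appF}. In particular, if $\psi$ is also non-decreasing and unbounded, with $\psi(2y)=O(\psi(y))$, then $-\log\lambda_L(u)$ has exact order $\psi(\sqrt{-2\log u})$. We can now show that the integral test is best possible.

\begin{Corollary}\label{optimal}
Let $(\bs\alpha,\rho)\in\W^\circ$.
\begin{enumerate}
\item[(a)] Let $\omega:(0,1)\to(0,1]$ be non-decreasing. There is a $G$ with unbounded support such that $\lambda_L(u)\ge\omega(u)$ for all small $u$ if and only if $I(\omega)=\infty$. In that case $G$ can be chosen to have a smooth, everywhere positive, log-concave density, and so that $\lambda_L(u)\to0$.
\item[(b)] There is a $G$ for which the density \eqref{density} is smooth, everywhere positive and log-concave, and
\begin{equation*}
0=\liminf_{u\to0^+}\lambda_L(u)<\limsup_{u\to0^+}\lambda_L(u).
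\end{equation*}
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) Necessity follows from Theorem \ref{main}(b). Conversely, let $I(\omega)=\infty$ and put $g(x)=-\log\omega(\Pb(x))$. Then $g$ is non-decreasing, and $\int_1^\infty g(x)x^{-2}dx=\infty$ by \eqref{change}. In particular $g(x)\to\infty$. With $K$ as in Theorem \ref{rates}, let
\begin{equation*}
\psi_0(y)=\min\left\{y,\ \frac{1}{2K}\,g\Bigl(\frac{y}{2c_2}\Bigr)\right\}\ \text{ for }y\ge2,\qquad\psi_0(y)=0\ \text{ for }y<2 .
\end{equation*}
This function is non-decreasing, and $\int_2^\infty\psi_0(v)v^{-2}dv=\infty$. The divergence is clear if $\psi_0(y)<y$ for all large $y$. Otherwise $\psi_0(y)=y$ for arbitrarily large $y$, and $\int_y^\infty\psi_0(v)v^{-2}dv\ge1$ for each such $y$.

Let $\psi-1$ be the convolution of $\psi_0$ with a smooth probability density supported in $[0,1]$. Then $\psi$ is smooth and non-decreasing, equals $1$ on $[1,2]$, and satisfies $\psi_0(y-1)\le\psi(y)-1\le\psi_0(y)$. By \eqref{support} the corresponding $G$ has $t_G=\infty$, and its density has the stated properties. For large $x$, Theorem \ref{rates} gives
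\begin{equation*}
h(x)\le K\psi(2c_2x)\le K+g(x)/2\le g(x).
\end{equation*}
It also gives $h(x)\to\infty$, because $\psi(y)\to\infty$.

(b) Choose disjoint intervals $[y_k,ky_k]\subset(2,\infty)$, $k\ge2$, with $y_k\to\infty$. Take $\psi$ as in the construction, with $1\le\psi(y)\le y$, such that $\psi(y)=1$ on the intervals with $k$ even and $\psi(y)=y$ on those with $k$ odd. Then $t_G=\infty$. For large $k$ the $k$th interval contains some $\Delta_x$. So $h$ is bounded along one sequence $x\to\infty$ and tends to infinity along another.
\end{proof}

Part (a) gives the threshold $p=1$ in \eqref{threshold}. The construction uses $c_1>0$, and we do not claim Corollary \ref{optimal} on the edge $\W\setminus\W^\circ$.

\appendix

\section{Proof of Lemmas \ref{outside} and \ref{basic}}\label{appA}

\subsection{Proof of Lemma \ref{outside}}

\begin{proof}
Write $V_i=-Z_i$ and $q_i=-F_i^{-1}(u)$, and let $x\ge2$. By \eqref{twothirds}, $V_i\ge|s_i|(x-1)-1$ with probability greater than $u$. Hence
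\begin{equation}\label{qlow}
q_i\ge|s_i|x-2 .
\end{equation}
Since $G(-t)$ is non-increasing, $T$ is stochastically smaller than a standard normal variable. So if $\delta_i\le0$, then $V_i$ is stochastically larger than a standard normal variable, and $q_i\ge x$.

Suppose first that some $\delta_i$ is negative, say $\delta_1<0$. Let $k=1$ if $\delta_2\le0$, and $k=|s_2|$ if $\delta_2>0$. Then $q_1\ge x$ and $q_2\ge kx-2$. Also $w=k-\rho$ is positive, because $\rho=\delta_1\delta_2+s_1s_2<|s_2|$ when $\delta_2>0$. As $f\le2\phi_2$,
\begin{equation*}
C(u,u)\le P\bigl(V_1+wV_2\ge(1+wk)x-2w\bigr)\le2\Pb\left(\frac{(1+wk)x-2w}{\sqrt{1+2w\rho+w^2}}\right).
\end{equation*}
Now $(1+wk)^2-(1+2w\rho+w^2)=w^2(1+k^2)>0$. The coefficient of $x$ therefore exceeds $1$, which gives the result.

The remaining case is $\delta_1,\delta_2\ge0$ with $\alpha_1\alpha_2\ge0$. Here $(1+\rho)(\alpha_1+\alpha_2)=\delta_1+\delta_2\ge0$, so $\alpha_1,\alpha_2\ge0$. Given $V_2$, the density of $V_1$ is the $N(\rho V_2,1-\rho^2)$ density multiplied by a non-increasing function. Hence
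\begin{equation*}
P(V_1-\rho V_2\ge v\mid V_2)\le\Pb\bigl(v/\sqrt{1-\rho^2}\bigr),
\end{equation*}
and likewise with the subscripts interchanged. Let $s=\max_i|s_i|>0$ and $x\ge4/s$. On the event $\{V_1\ge q_1,V_2\ge q_2\}$, \eqref{qlow} gives $\max_iV_i\ge sx-2\ge2$ and $\min_iV_i\ge-2$. If $V_i$ is the larger coordinate, then $|V_{3-i}|\le V_i$, so $V_i-\rho V_{3-i}\ge(1-|\rho|)(sx-2)$. Summing over the two possibilities,
\begin{equation*}
C(u,u)\le2u\,\Pb\left(\frac{(1-|\rho|)(sx-2)}{\sqrt{1-\rho^2}}\right).
\end{equation*}
This again gives the result. Neither bound involves $G$.
\end{proof}

\subsection{Proof of Lemma \ref{basic}}

\begin{proof}
With $\sigma_c^2=1+c^2$, the variable $Y_c$ has the positive continuous density
\begin{equation*}
f_c(y)=E\phi(y-cT)=\frac2{\sigma_c}\,\phi\Bigl(\frac y{\sigma_c}\Bigr)\,E\,G\Bigl(-\frac{cy}{\sigma_c^2}-\frac N{\sigma_c}\Bigr).
\end{equation*}
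The last factor is non-increasing in $y$. So $f_c(v)\le f_c(y)e^{-y(v-y)/\sigma_c^2}$ for $v\ge y>0$, and the hazard rate of $Y_c$ at $y$ is at least $y/\sigma_c^2$.

Since $x/2+c_2\le x-1$, \eqref{twothirds} gives $P(Y_c>x/2)>u$, so that $Q_c\ge x/2$. The hazard rate is therefore at least $\eps_0x$ on $[Q_c,\infty)$. This proves (b).

Conditioning on $T$ and using $E(N;N>y)=\phi(y)$, we obtain
\begin{equation*}
u\,\nu_c=E\phi(Q_c-cT)=f_c(Q_c).
\end{equation*}
Thus $\nu_c$ is the hazard rate at $Q_c$, and $\nu_c\ge\eps_0x$. Among events $B$ of probability $u$, the event $\{N>x\}$ maximises $E(N;B)$, so $\nu_c\le r(x)$. Differentiating $P(Y_c>Q_c)=\Pb(x)$ gives $f_c(Q_c)Q_c'=\phi(x)$, which completes (a).

For (c), note that $0\le Q_c(x_0)\le S_c(x_0)\le(1+c_2)/\Pb(x_0)$, and that $Q_c'\ge1$.

Finally, $H_{c'}$ maximises $E(Y_{c'};B)$ among events of probability $u$. Hence
\begin{equation*}
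S_{c'}\ge E(Y_{c'}\mid H_c)=S_c+(c'-c)\mu_c\qquad\text{for all }c,c'\in[0,c_2].
\end{equation*}
This gives convexity and the first pair of inequalities in (d), so $\mu_c$ is non-decreasing in $c$. Substituting $S_c=\nu_c+c\mu_c$ in that pair gives $c(\mu_{c'}-\mu_c)\le\nu_c-\nu_{c'}\le c'(\mu_{c'}-\mu_c)$.
\end{proof}

\section{Proof of Theorem \ref{pointwise}}\label{appB}

\begin{proof}
\emph{Lower bounds.} Let $m=(c_1+c_2)/2$ and $y=\frac12(Q_{c_1}+Q_{c_2})-Q_m$. Since $Y_m$ is the average of $Y_{c_1}$ and $Y_{c_2}$,
\begin{equation*}
H_{c_1}\cap H_{c_2}\subseteq\{Y_m>Q_m+y\}.
\end{equation*}
So $h(x)\ge\eps_0xy$. This follows from Lemma \ref{basic}(b) if $y\ge0$, and is trivial otherwise. By Lemma \ref{basic}(d),
\begin{align*}
S_{c_2}-S_m&\ge(c_2-b)\mu_b+(b-m)\mu_m,\\
S_m-S_{c_1}&\le(m-a)\mu_m+(a-c_1)\mu_a .
\end{align*}
Here $b-m=m-a$ and $c_2-b=a-c_1=b-a$. Subtracting, and using Lemma \ref{basic}(b),
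\begin{equation*}
y\ge\frac{b-a}{2}(\mu_b-\mu_a)-\frac1{\eps_0x}.
\end{equation*}
This proves the lower bound in \eqref{means}. The lower bound in \eqref{speeds} follows, because $r(x)\le2x$ and so
\begin{equation*}
Q_b'-Q_a'=\frac{r(x)(\nu_a-\nu_b)}{\nu_a\nu_b}\le\frac{2b(\mu_b-\mu_a)}{\eps_0^2\,x}.
\end{equation*}

\emph{Upper bounds.} Let $D=\nu_{c_1}-\nu_{c_2}$, so that $0\le D\le r(x)$. We shall show that
\begin{equation}\label{hD}
h(x)\le\log2+6r(x)D .
\end{equation}
This suffices, since Lemma \ref{basic} gives both $D\le c_2(\mu_{c_2}-\mu_{c_1})$ and $D\le r(x)(Q_{c_2}'-Q_{c_1}')$.

Define $N^*$ by
\begin{equation*}
(c_2-c_1)N^*=c_2(Y_{c_1}-Q_{c_1})-c_1(Y_{c_2}-Q_{c_2}).
\end{equation*}
Then $N^*$ differs from $N$ by a constant. It is positive on $H_{c_1}\setminus H_{c_2}$ and non-positive on $H_{c_2}\setminus H_{c_1}$. As the events $H_{c_1}$ and $H_{c_2}$ have equal probability,
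\begin{equation*}
uD=E(N^*;H_{c_1})-E(N^*;H_{c_2})\ge E\bigl(|N^*|;\,H_{c_2}\setminus H_{c_1}\bigr).
\end{equation*}
If $D=0$, then $P(H_{c_2}\setminus H_{c_1})=0$ and $h(x)=0$. Otherwise Markov's inequality shows that
\begin{equation*}
B=H_{c_2}\cap\bigl(H_{c_1}\cup\{N^*>-2D\}\bigr)\quad\text{satisfies}\quad u/2\le P(B)\le u .
\end{equation*}
Regard $B$ as a set in the $(N,T)$ plane. Increasing $N$ by $2D$ carries it into $H_{c_1}\cap H_{c_2}$, because $H_{c_2}\cap\{N^*>0\}\subseteq H_{c_1}$. The usual change of measure for a normal shift, followed by Jensen's inequality, gives
\begin{equation*}
C(u,u)\ge E\bigl(e^{-2DN-2D^2};B\bigr)\ge\frac u2\exp\{-2D\,E(N\mid B)-2D^2\}.
\end{equation*}
Finally $E(N;B)\le xu+E(N-x)_+=\phi(x)$, so $E(N\mid B)\le2r(x)$. Together with $D\le r(x)$, this proves \eqref{hD}.
\end{proof}

\section{Proof of Lemmas \ref{Mlemma} and \ref{displacement}}\label{appC}

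\subsection{Proof of Lemma \ref{Mlemma}}

\begin{proof}
The set defining $M(x)$ increases with $x$, lies in $[0,t_G]$, and eventually contains any given $t\in(0,t_G)$. This proves the first statement. The others follow from two implications. If $M(x)>\eta x$ with $\eta>0$, then $G(-\eta x)\ge e^{-x^2}$. If $G(-t)\ge e^{-At^2}$ with $A\ge1$ and $t>0$, then $M(At)\ge t$.
\end{proof}

\subsection{Proof of Lemma \ref{displacement}}

\begin{proof}
Let $L=4c_2+1$ and $m=M(Lx)$. For $t>m$ the density of $T$ is at most $e^{-Lxt/2}$. This follows from the definition of $M$ when $t\le Lx$, and from $2\phi(t)\le e^{-t^2/2}$ when $t>Lx$. Since $Lx/2\ge cr(x)+1$,
\begin{equation*}
Ee^{cr(x)T}\le e^{cr(x)m}+1\le2e^{cr(x)m}.
\end{equation*}
By \eqref{tangent},
\begin{equation*}
u=E\Pb(Q_c-cT)\le u\,e^{-r(x)(Q_c-x)}Ee^{cr(x)T}.
\end{equation*}
Hence $Q_c-x\le cm+1$.

For the second inequality, put $\eta=\min(b/8,1/4)$. If $M(\eta x)\le1$, Lemma \ref{basic}(c) suffices. Otherwise take any $t\in[1,\eta x]$ with $G(-t)\ge e^{-\eta xt}$. Then
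\begin{equation*}
P(T>t-1)\ge2\phi(t)G(-t)\ge\tfrac12e^{-2\eta xt}.
\end{equation*}
The number $y=4\eta t+1$ is at most $x/2$, so \eqref{tangent} gives $\Pb(x-y)\ge ue^{xy/2}\ge2ue^{2\eta xt}$. Thus $P(N>x-y,\ T>t-1)\ge u$, and
\begin{equation*}
Q_b\ge x-y+b(t-1)\ge x+bt/2-1-b .
\end{equation*}
Taking the supremum over such $t$ completes the proof.
\end{proof}

\section{Proof of Corollary \ref{dependence}}\label{appD}

\begin{proof}
We must decide when $h$ is bounded. If it is, then $I(\lambda_L)<\infty$. By Theorem \ref{main}(b) we may therefore assume throughout that $(\bs\alpha,\rho)\in\W$ and $t_G<\infty$.

Clearly $Q_c\le x+ct_G$. For $t<t_G$ and $\eta>0$ we have $P(T>t)\Pb(x-\eta)>u$ when $x$ is large. Hence
\begin{equation}\label{limitQ}
Q_c(x)-x\to ct_G .
\end{equation}
Put $W=t_G-T$, $g(w)=G(w-t_G)$ and $n_c=Q_c-ct_G$. Given $H_c$, the density of $W$ on $(0,\infty)$ is proportional to
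\begin{equation*}
p_c(w)=\phi(t_G-w)\,g(w)\,\Pb(n_c+cw)/\Pb(n_c).
\end{equation*}
By \eqref{tangent} and \eqref{limitQ}, for large $x$,
\begin{equation}\label{pc}
\begin{aligned}
p_c(w)&\le g(w)e^{-cxw/2}&&\text{for }w>0,\\
p_c(w)&\ge\phi(t_G+1)\,g(w)e^{-2cxw}&&\text{for }0<w\le1.
\end{aligned}
\end{equation}

Suppose that $c_1>0$ and that \eqref{doubling} holds. As $g$ is positive, bounded and non-decreasing on $(0,\infty)$, the ratio $g(2w)/g(w)$ is bounded there. So $g(sw)\le A(1+s)^Ag(w)$ for some $A$ and all $s,w>0$. By \eqref{pc},
\begin{equation*}
t_G-\mu_{c_1}=E(W\mid H_{c_1})\le\frac{\int_0^\infty w\,p_{c_1}(w)\,dw}{\int_{1/x}^{2/x}p_{c_1}(w)\,dw}=O\left(\frac{x^{-2}g(1/x)}{x^{-1}g(1/x)}\right)=O(1/x).
\end{equation*}
Since $\mu_{c_2}\le t_G$, \eqref{means} shows that $h$ is bounded.

Conversely, suppose that $h$ is bounded. If $c_1=0$, then for every $\eta>0$,
\begin{equation*}
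H_{c_1}\cap H_{c_2}\subseteq\{N>x+\eta\}\cup\{N>x,\ c_2T>Q_{c_2}-x-\eta\}.
\end{equation*}
By \eqref{limitQ}, $\limsup\lambda_L(u)\le P(c_2W\le\eta)$, which tends to $0$ with $\eta$. This is a contradiction, so $c_1>0$.

Next, \eqref{speeds} gives $Q_b'-Q_a'=O(x^{-2})$. Integrating from $x$ to $\infty$ and using \eqref{limitQ}, we find $Q_b-Q_a=(b-a)t_G+O(1/x)$. By Lemma \ref{basic}(b) and (d),
\begin{equation*}
(b-a)\mu_b\ge S_b-S_a=(b-a)t_G+O(1/x).
\end{equation*}
So $E(W\mid H_b)\le A/x$ for some constant $A$. With $w=2A/x$, Markov's inequality gives $P(W\le w\mid H_b)\ge1/2$. For large $x$, \eqref{pc} then yields
\begin{equation*}
\phi(t_G+1)e^{-12bA}\,w\,g(2w)\le\int_{2w}^{3w}p_b(v)\,dv\le\int_0^wp_b(v)\,dv\le w\,g(w),
\end{equation*}
which is \eqref{doubling}.
\end{proof}

\section{Proof of Theorem \ref{weibull}}\label{appE}

\begin{proof}
For $t\ge0$ we have $2\phi(t+1)G(-t-1)\le P(T>t)\le G(-t)$. As $p>2$, it follows that $-\log P(T>t)\sim(t/\sigma)^p/p$. Put $v=(\sigma x)^q$ and $U=xT/v$. Since $1<q<2$, we have $v/x\to\infty$ and $v/x=o(x)$. Moreover
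\begin{equation*}
-\log P(U>t)\sim v\,t^p/p\quad\text{as }x\to\infty,
\end{equation*}
uniformly for $t\ge\eta$, for each $\eta>0$.

Let $\ell$ be the maximum of one or two non-increasing affine functions. We claim that
\begin{equation}\label{laplace}
\frac1v\log\frac{E\Pb(x+v\ell(U)/x)}{u}\to-\min_{t\ge0}\left\{\ell(t)+\frac{t^p}{p}\right\}.
\end{equation}
For $t>0$ the expectation is at least $P(U>t)\Pb(x+v\ell(t)/x)$. With \eqref{tangent}, this gives the lower bound.

For the upper bound, put $\tilde v=vr(x)/x\sim v$ and fix $0<\eta<1$. Split according to $U\le0$ or $j\eta<U\le(j+1)\eta$. By \eqref{tangent}, for large $x$ the ratio in \eqref{laplace} is at most
\begin{equation*}
Ee^{-\tilde v\ell(U)}\le e^{-\tilde v\ell(0)}+\sum_{j\ge0}\exp\left\{-\tilde v\,\ell((j+1)\eta)-(1-\eta)v\frac{(j\eta)^p}{p}\right\}.
\end{equation*}
As $|\ell|$ grows at most linearly, the exponential rate of this sum is that of its largest term. Letting $\eta\to0$ proves \eqref{laplace}.

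Taking $\ell(t)=k-ct$ with $k$ constant gives
\begin{equation*}
P(Y_c>x+vk/x)=u\exp\{-v(k-c^q/q+o(1))\}.
\end{equation*}
Hence $Q_c=x+(v/x)(c^q/q+o(1))$. Now apply \eqref{laplace} to $\ell(t)=\max_i(c_i^q/q\pm\eta-c_it)$ and let $\eta\to0$. This gives
\begin{equation*}
\frac{h(x)}v\to\min_{t\ge0}\max_{i=1,2}\Gamma_i(t),\qquad\Gamma_i(t)=\frac{t^p}p+\frac{c_i^q}q-c_it .
\end{equation*}
Each $\Gamma_i$ is strictly convex, with minimum $0$ at $c_i^{q-1}$. The two functions agree at $t_*$. This point is the average of $c^{q-1}$ over $[c_1,c_2]$, so it lies strictly between the two minimisers. The limit is therefore $\Gamma_1(t_*)=\Gamma>0$.
\end{proof}

\section{Proof of Theorem \ref{rates}}\label{appF}

\begin{proof}
Since $\psi(y)=o(y^2)$, we have $\xi(y)=o(y)$. So either $t_G<\infty$ or $\zeta(t)/t\to\infty$, and in both cases $G$ is lighter than normal. By Lemmas \ref{basic}(c), \ref{Mlemma} and \ref{displacement}, $Q_c=x+o(x)$.

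Let $\gamma=\min\{c_1/2,(b-a)/4\}>0$, and fix $c\in\{c_1,a,b,c_2\}$. Given $H_c$, the density $\pi(t)$ of $T$ is proportional to $\phi(t)G(-t)\Pb(Q_c-ct)$. On $(-\infty,t_G)$ its logarithmic derivative is
\begin{equation*}
\Lambda(t)=-t-\zeta(t)+c\,r(Q_c-ct),
\end{equation*}
which is decreasing. The points $t_\pm=\xi((c\pm\gamma)x)$ are $o(x)$, and $\zeta(t_\pm)=(c\pm\gamma)x$. Hence $\Lambda(t_\pm)=\mp\gamma x+o(x)$.

For large $x$, therefore, $\Lambda\ge\gamma x/2$ on $(-\infty,t_-]$. On this half-line $P(T\le t\mid H_c)\le2\pi(t)/(\gamma x)$, and integration gives $E((t_--T)_+\mid H_c)\le2/(\gamma x)$. The same argument applies to the right of $t_+$. So
\begin{equation*}
\xi((c-\gamma)x)-\frac2{\gamma x}\le\mu_c\le\xi((c+\gamma)x)+\frac2{\gamma x}.
\end{equation*}
All the arguments of $\xi$ here lie in $\Delta_x$. Consequently
\begin{align*}
x(\mu_{c_2}-\mu_{c_1})&\le x\int_{\Delta_x}\frac{\psi(v)}{v^2}\,dv+\frac4\gamma\le\frac2{c_1}\max_{\Delta_x}\psi+\frac4\gamma,\\
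x(\mu_b-\mu_a)&\ge x\int_{(a+\gamma)x}^{(b-\gamma)x}\frac{\psi(v)}{v^2}\,dv-\frac4\gamma\ge\frac{b-a}{2c_2^2}\min_{\Delta_x}\psi-\frac4\gamma .
\end{align*}
Since $\psi\ge1$, the theorem follows from \eqref{means}.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acerbi, C. and Tasche, D. (2002). On the coherence of expected shortfall. \emph{Journal of Banking and Finance} 26, 1487--1503.
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scandinavian Journal of Statistics} 12, 171--178.
\item Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. \emph{Journal of the Royal Statistical Society B} 61, 579--602.
\item Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.
\item Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. \emph{Advances in Applied Probability} 42, 411--432.
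\item Balkema, G. and Nolde, N. (2012). Asymptotic dependence for light-tailed homothetic densities. \emph{Advances in Applied Probability} 44, 506--527.
\item Beranger, B., Padoan, S.A. and Sisson, S.A. (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scandinavian Journal of Statistics} 44, 21--45.
\item Beranger, B., Padoan, S.A., Xu, Y. and Sisson, S.A. (2019). Extremal properties of the multivariate extended skew-normal distribution. arXiv:1810.00680.
\item Bortot, P. (2010). Tail dependence in bivariate skew-normal and skew-$t$ distributions. Manuscript, University of Bologna.
\item Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.
\item Fung, T. and Seneta, E. (2016). Tail asymptotics for the bivariate skew normal. \emph{Journal of Multivariate Analysis} 144, 129--138.
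\item Fung, T. and Seneta, E. (2022). Tail asymptotics for the bivariate skew normal in the general case. arXiv:2210.01284.
\item Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. \emph{Journal of Multivariate Analysis} 102, 1454--1471.
\item Lee, J. and Wadsworth, J. (2026). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.
\item Lysenko, N., Roy, P. and Waeber, R. (2009). Multivariate extremes of generalized skew-normal distributions. \emph{Statistics and Probability Letters} 79, 525--533.
\item Padoan, S.A. (2011). Multivariate extreme models based on underlying skew-$t$ and skew-normal distributions. \emph{Journal of Multivariate Analysis} 102, 977--991.
\item Tasche, D. (2002). Expected shortfall and beyond. \emph{Journal of Banking and Finance} 26, 1519--1533.
\end{list}

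\end{document}
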